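# Minimax Redundancy and Minimax Risk of Proper Estimators for Finite-Alphabet Exponential Families

Claude

*Autonomous unpublished manuscript*

***Abstract*— An estimator is proper if its values lie in the model. We determine, to first order, what the best proper estimator achieves over the whole parameter space of an arbitrary $n$-dimensional exponential family on a finite alphabet. a) The minimax redundancy is $(\kappa+o(1))\ln N$ and the minimax Kullback–Leibler risk is $(\rho+o(1))(\ln N)/N$, where $\kappa$ and $\rho$ are given by a decision problem on polyhedra with Poisson observations. b) Either $\rho>0$ or the risk is of order $1/N$, and a polyhedral condition decides which. In both cases the optimal order of the risk is attained by the projected Bayes estimator with Jeffreys prior and by the MDL estimator with respect to the expectation parameter. c) A hierarchical log-linear model has $\rho=0$ if and only if it is decomposable. d) Unrestricted codes have coefficient $n/2$, but $\kappa$ is unbounded already for $n=2$ on four letters, and it is exponential in $n$ for three-way tables without three-factor interaction. Thus plug-in codes can fail to be minimax in the leading term even when the model is correct.**

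***Index Terms*—Bayes estimator, exponential family, log-linear model, minimax redundancy, Minimum Description Length principle, plug-in code, universal source coding.**

## I. Introduction

We study the price of requiring that a predictive code use only members of the model. Let $S$ be an $n$-dimensional exponential family on a finite alphabet. An estimator $\hat q$ assigns a distribution $\hat q[x^t]$ to each sample $x^t$. Following Takeuchi [19], we call it *proper* if all its values lie in $S$. Predicting each letter by the current estimate gives the plug-in, or prequential, code [2], [16]. With $D$ the Kullback–Leibler divergence, define

$$R_N=\inf_{\hat q}\sup_{p\in S}\sum_{t=0}^{N-1}E_pD(p\|\hat q[x^t]),\qquad r_N=\inf_{\hat q}\sup_{p\in S}E_pD(p\|\hat q[x^N]),$$

where both infima are over proper estimators.

The Bayes mixture with Jeffreys prior is asymptotically maximin among all codes, and modifications of it are minimax [1], [20], [21]. Its predictions are usually not proper. Takeuchi [19] projected them onto $S$. He showed that the result agrees, through the $1/N$ term, with an MDL estimator and with a bias-corrected maximum-likelihood estimator (MLE). These are the natural analogs of the add-one-half rule, whose redundancy is $(n/2)\ln N+O(1)$ uniformly over the multinomial family [12]. It is then natural to ask whether every family has a proper estimator that is as good as the mixture.

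Results for a fixed source suggest that it does. There the gain of a Bayes predictor over its projection is of order $1/N^2$ per letter [11], and plug-in codes have the usual redundancy [7], [16]. The known failures of plug-in codes for exponential families concern sources outside the model [7], [8].

We show that the answer is negative, and we find the correct leading terms of $R_N$ and $r_N$ for every family (Theorem 1). We then characterize the families with $r_N=O(1/N)$, and prove that the Bayes and MDL estimators of [19] always have risk of optimal order (Theorem 2). Theorems 3 and 4 apply these results to contingency tables.

The cause of the failure is simple. After $t$ observations, any unseen letter that may be about to occur should receive probability roughly $1/t$. A mixture can arrange this for all such letters at once. Within $S$ the log-probabilities obey linear relations, so raising one probability may force another down by a power of $t$. The first occurrence of the latter letter then costs an extra multiple of $\ln t$.

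Related effects are known elsewhere. Proper and improper learners behave differently in logistic regression with large weights [6], [9]. The stability of maximum-entropy distributions has been bounded in terms of the facets of the marginal polytope [18], and three-way transportation polytopes can be arbitrarily complicated [3]. These works do not determine $R_N$ or $r_N$. Our passage to a limit problem is in the spirit of Le Cam [14]. The main difficulty is to make it uniform over a noncompact family whose probabilities lie on many scales.

## II. Preliminaries

Let $\mathcal X$ have $k$ letters, let $\nu$ be a positive distribution on it, and let the values of $T:\mathcal X\to\Re^n$ affinely span $\Re^n$, $n\ge1$. The family is

$$S=\{\nu(x)\exp(\theta\cdot T(x)-\psi(\theta)) \mid \theta\in\Re^n\},$$

and $\eta=E_\theta T$ is its expectation parameter. Let $V\subset\Re^{\mathcal X}$ be the space of affine functions of $T$. Every $p\in S$ equals $\nu e^{-v}$ for one $v\in V$, its *exponent*, and $-C\le\min v\le0$. Here and below, $C$ denotes constants that depend only on $S$. We write $|\cdot|$ for the maximum norm, and $\wedge,\vee$ for pointwise minimum and maximum.

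For $A\subset\mathcal X$, let $\dim A$ be the dimension of the affine hull of $T(A)$. A *basis* is a set of $n+1$ letters of dimension $n$. A member of $V$ is determined by its values on a basis, and these are arbitrary.

A nonzero $f\in V$ is *elementary* if its support is minimal. Let $\Lambda$ be the largest ratio of the absolute values of two nonzero entries of an elementary vector. We use three facts.

- If $\mathcal B$ is a basis, then $|u|\le k\Lambda\max_{x\in\mathcal B}|u(x)|$ for $u\in V$. Indeed, a nonzero vector that vanishes on $n$ letters of $\mathcal B$ is elementary.
- Every $f\in V$ is a sum of at most $k$ elementary vectors whose nonzero entries have the same signs as the corresponding entries of $f$ [17].
- (Hoffman's bound [10].) There is $H\ge1$ with the following property. If a system of constraints $u(x)=c_x$ or $u(x)\ge c_x$ is solvable in $V$, and $z\in V$ violates each constraint by at most $\epsilon$, then some solution is within $H\epsilon$ of $z$.

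Put $d(\alpha\|\beta)=\alpha\ln(\alpha/\beta)-\alpha+\beta$, so that $D(p\|q)=\sum_xd(p(x)\|q(x))$. Normalizing a positive function $q$ can only decrease this sum. Elementary calculus gives

$$\begin{gathered}d(\alpha\|\beta)\ge\alpha(|\ln(\alpha/\beta)|-1),\\ (\sqrt\alpha-\sqrt\beta)^2\le d(\alpha\|\beta)\le C(1+\ln^+(\alpha/\beta))(\sqrt\alpha-\sqrt\beta)^2.\end{gathered}\tag{1}$$

For a sample of size $t$ from $p$, let $N_x$ be the count of $x$, let $\hat p(x)=N_x/t$, and put $Z=1+tD(\hat p\|p)$. Chernoff's bound, applied to each letter, yields

$$\Pr\{Z>1+y\}\le2ke^{-y/k}.\tag{2}$$

A *face* is the nonempty zero set $F$ of a nonnegative $f\in V$. Conditioning on $F$ gives an exponential family $S_F$, whose space is $V|_F$.

*Proposition 1:* The values of $R_N$ and $r_N$ for $S$ are at least those for $S_F$.

*Proof:* Each member of $S_F$ is a limit of members of $S$, obtained by adding large multiples of $f$ to the exponent. The risk of a fixed proper estimator is continuous in the source. Finally, $D(p\|q)\ge D(p\|q(\cdot|F))$ when $p$ is supported on $F$. Q.E.D.

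## III. The Minimax Proper Estimator

*Definition 1:* A *profile* is a pair $(a,\lambda)$, where $a\in V$, $\min a=0$, $\ln(\lambda/\nu)\in V$, and $\sum_{a(x)=0}\lambda(x)=1$.

A profile stands for the sources proportional to $\lambda e^{-La}$ with $L$ large. Consider a sample of size $\tau e^{Ls}$. Letters with $a(x)<s$ are frequent, letters with $a(x)=s$ have nearly Poisson counts, and the others are absent. This leads to the polyhedron

$$P(a,s)=\{u\in V\mid u\wedge s=a\wedge s\},\qquad s>0.$$

It consists of nonnegative functions. Hence each of its points is a convex combination of vertices plus a nonnegative function. A vertex is at most $s$ on some basis, so its norm is at most $k\Lambda s$.

*Definition 2:* Let $\mu$ be a finitely supported prior on profiles, and let $s,\tau>0$. A profile is drawn from $\mu$. The statistician observes $a\wedge s$, the restriction of $\lambda$ to $\{a<s\}$, and independent Poisson counts with means $\tau\lambda(x)1\{a(x)=s\}$, $x\in\mathcal X$. The statistician then chooses $u\in P(a,s)$ and loses

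$$J(u)=\tau\sum_{a(x)=s}\lambda(x)(u(x)-s).$$

Let $G(\mu;s,\tau)$ be the least expected loss, and define

$$\rho=\sup_{\mu,\tau}G(\mu;1,\tau),$$

$$\kappa=\sup_\mu\left\{\frac12E_\mu\int_0^1\dim\{a\le s\}\,ds+\sum_{0<s<1}\int_0^\infty G(\mu;s,\tau)\frac{d\tau}{\tau}\right\}.$$

Only finitely many $s$ contribute to the sum. The loss is nonnegative and affine in $u$, so some optimal rule always chooses a vertex. In particular, $G$ is continuous in $\tau$. We also allow $\mu$ to have total mass less than one. Replacing $a$ by $a/s$ shows that

$$G(\mu;s,\tau)\le s\rho\,\mu\{a\text{ takes the value }s\}.\tag{3}$$

The statistician can always choose a vertex equal to $s$ at every letter with a positive count, since these equations define a face of the polyhedron $P(a,s)$ containing $a$. A letter with $a(x)=s\le1$ then contributes at most $k\Lambda\tau\lambda(x)e^{-\tau\lambda(x)}$. Together with the choice $a=0$, this gives

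$$0\le\rho\le k^2\Lambda,\qquad n/2\le\kappa\le n/2+k^2\Lambda.\tag{4}$$

Our main result is the following.

*Theorem 1:* For every exponential family on a finite alphabet,

$$\lim_{N\to\infty}\frac{R_N}{\ln N}=\kappa,\qquad\lim_{N\to\infty}\frac{Nr_N}{\ln N}=\rho.$$

The first term in $\kappa$ is the usual cost of learning the parameters that the data have revealed. The second is the cost of being proper.

## IV. Proof of Theorem 1

### A. Lower Bounds

Fix $\mu$, a number $B>1$, and a small $\delta>0$. In this subsection, implied constants may depend on $\mu$ and $B$. Draw $(a,\lambda)$ from $\mu$, and independently draw $\zeta$ uniformly from $\{\zeta\in V\mid|\zeta|\le\delta\}$. Let $p\propto\lambda e^{-La-\zeta}$. Its exponent is $v=La+O(1)$.

Let $\beta_t$ be the Bayes risk among proper estimators at sample size $t$. We claim that, for fixed $s>0$ and uniformly for $\tau=te^{-Ls}\in[1/B,B]$,

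$$t\beta_t\ge L\,(G(\mu;s,\tau)-O(\delta)-o(1)),\qquad L\to\infty.\tag{5}$$

Let $q=\nu e^{-u}$ be an estimate. Take a point of $P(a,s)$ nearest to $u/L$, and a convex combination $u^\circ$ of vertices lying below that point.

Suppose that $tD(p\|q)\le L^2$. By (1), $|u(x)-v(x)|\le2$ when $a(x)<s$, and $tq(x)=O(L^2)$ when $a(x)\ge s$. Thus $u/L$ violates the constraints of $P(a,s)$ by $O((\ln L)/L)$. Hoffman's bound gives $u^\circ\le u/L+o(1)$. Using (1) again,

$$tD(p\|q)\ge\sum_{a(x)=s}tp(x)(u(x)-v(x)-1)\ge L\,(J(u^\circ)-O(\delta)-o(1)).$$

The last bound on $tD(p\|q)$ also holds if $tD(p\|q)>L^2$, because $J(u^\circ)$ is bounded.

Given $\zeta$, the sample can be simulated from the observation of Definition 2 with error $O(\delta)+o(1)$ in total variation. Use the Poisson counts on $\{a\ge s\}$, draw the remaining letters from the known distribution $p(\cdot\mid a<s)$, and permute at random. Up to this error, $u^\circ$ is a randomized rule for Definition 2. This proves (5).

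Taking $s=1$, $t=N$, $L=\ln(N/\tau)$, and then $\delta\to0$, we obtain $\liminf Nr_N/\ln N\ge\rho$.

Now let $L=\ln N$, and let $\beta_t'\le\beta_t$ be the Bayes risk among all estimators. The add-one rule gives $\beta_t'\le k/(t+1)$. The sum $\sum_{t<N}\beta_t'$ is the mutual information between source and sample, so it is at least $I(\zeta;x^N\mid a,\lambda)$.

Choose a basis $y_0,\dots,y_n$ greedily in increasing order of $a$. The variables $\zeta(y_j)-\zeta(y_0)$, $j\ge1$, have a bounded joint density. If $a(y_j)<1$, then $\ln(N_{y_0}/N_{y_j})$, recentered and truncated to $[-2\delta,2\delta]$, estimates the $j$th variable with mean-square error $O(N^{a(y_j)-1})$. The Gaussian bound on differential entropy now gives

$$\sum_{t<N}\beta_t'\ge\frac L2E_\mu\sum_{j=1}^n(1-a(y_j))^+-o(L)=\frac L2E_\mu\int_0^1\dim\{a\le s\}\,ds-o(L).$$

For the finitely many relevant $s\in(0,1)$, the ranges $te^{-Ls}\in[1/B,B]$ are eventually disjoint and lie below $N$. On them the $\beta_t'$ sum to $O(1)$. Use (5) on these ranges and $\beta_t\ge\beta_t'$ elsewhere. Letting $N\to\infty$, then $\delta\to0$, then $B\to\infty$, we obtain $\liminf R_N/\ln N\ge\kappa$.

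### B. An Estimator Steered by a Target

Fix a large $B_0$, and put $H_0=4kH$ and $B=B_0H_0^{k+1}$. Given a sample of size $t\ge1$, let $h$ be the least of the numbers $B_0H_0^i$, $1\le i\le k+1$, such that no count lies in $[h/H_0,h)$. Put $A=\{x\mid N_x\ge h\}$.

Fix $q^*=\nu e^{-v^*}\in S$ whose log-likelihood is within $1/t$ of the supremum. The polyhedron

$$Q=\{u\in V\mid u=v^*\text{ on }A,\ \ u\ge v^*\wedge\ln(Bt)\text{ off }A\}$$

contains $v^*$. Given a *target* $z\in V$, let $u$ be a point of $Q$ nearest to $z$. Our estimate $q$ is the normalization of $\nu e^{-u}$. Then

$$D(p\|q)\le D_1+D_2+\frac1{Bt},\tag{6}$$

where

$$D_1=\sum_{x\in A}d(p(x)\|q^*(x))+q^*(A^c),\qquad D_2=\sum_{x\notin A}p(x)(u(x)-v(x)).$$

Since $tD(\hat p\|q^*)\le Z$, (1) implies

$$\begin{aligned}&|v(x)-v^*(x)|\le4Z,\quad|v^*(x)|\le\ln t+CZ&&(x\in A),\\&tp(x)\le2(B+Z),\quad tq^*(x)\le2(B+Z)&&(x\notin A).\end{aligned}\tag{7}$$

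The term $D_1$ does not depend on the target.

*Lemma 1:* For fixed $B$, uniformly in $p\in S$, we have $tED_1=O(1)$ and

$$\sum_{t=1}^NED_1\le\frac12\int_0^{\ln N}\dim\{v\le\sigma\}\,d\sigma+o(\ln N).$$

*Proof:* By (1), $t\sum(\sqrt p-\sqrt{q^*})^2\le4Z$. Hence (1) and (7) give $tD_1\le C(Z^2+B)$. By (2), these variables are uniformly integrable.

Consider any sequence of pairs $(p,t)$ along which $tp(x)\to\infty$ on a set $Y$ and $tp(x)\to0$ off $Y$. With probability tending to one, $A=Y$ and no other letter occurs. On $Y$, put $\xi_x=(N_x-tp(x))/\sqrt{tp(x)}$. Let $\Pi$ be the Euclidean projection onto $\{\sqrt p\,f\mid f\in V|_Y\}$.

The function $f^*=v-v^*$ minimizes

$$\Phi(f)=\sum_xd(N_x\|tp(x)e^{f(x)})$$

over $V$ to within $1/t$. Where $\xi$ and $\Phi(f)$ are bounded, so is $\sqrt{tp}\,f$ on $Y$, and Taylor's formula gives

$$\Phi(f)=\tfrac12\|\xi-\sqrt{tp}\,f\|_2^2+t\sum_{x\notin Y}p(x)e^{f(x)}+o(1).$$

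There is $f\in V$ with $\sqrt{tp}\,f=\Pi\xi$ on $Y$ and $|f|\to0$ in probability. Comparison with it shows that $\sqrt{tp}\,f^*-\Pi\xi\to0$ on $Y$ and $tq^*(Y^c)\to0$. Therefore $tD_1-\|\Pi\xi\|_2^2/2\to0$ in probability. The fourth moments of $\xi$ are bounded, and $E\|\Pi\xi\|_2^2=\dim Y+1-p(Y)$. It follows that $tED_1\to(\dim Y)/2$.

Consequently, for each $\epsilon>0$ there is $B_1$ such that

$$tED_1\le\tfrac12\dim\{v\le\ln t\}+\epsilon$$

whenever no $tp(x)$ lies in $[1/B_1,B_1]$. The sum of $1/t$ over the remaining $t$ is bounded uniformly in $p$. Q.E.D.

### C. Rounding a Source to a Profile

We shall obtain the target from the limit problem. For this, nearly equal values of $v$ must be replaced by exactly equal ones without leaving $V$. The replacement must also be computable on each scale before the later scales are seen.

Put $L=\ln N$ and $\ell=L+\sqrt L$. Fix an integer $\Delta$, large in terms of $S$ and $B$. Draw $K$ uniformly from $\{\Delta^4,\Delta^8,\dots,\Delta^{4\Delta}\}$. Take a coarse grid in $\Re$ of mesh $\Delta K$ and a fine grid of mesh $e^{-3K}$, with independent uniform shifts. Let $\omega$ denote these random choices.

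For an ordered partition $(X_1,\dots,X_m)$ of $\mathcal X$, consider the subspace

$$\Big\{(s_1,\dots,s_m)\ \Big|\ s_1=0,\ \sum_js_j1_{X_j}\in V\Big\}.\tag{8}$$

For $j=k,k-1,\dots,1$, choose a finite family $\mathcal U_j$ of subspaces of $\Re^j$ that is closed under intersection. Let it contain $\Re^j$, all spaces (8) with $m=j$, and, if $j<k$, the projections of the members of $\mathcal U_{j+1}$ onto the first $j$ coordinates.

Let $p$ have exponent $v$. Consider the differences $|v(x)-v(y)|$, and the distances from all vectors $(v(y_1),\dots,v(y_j))$ to all members of $\mathcal U_j$. There are at most $C$ such numbers. Except with probability $C/\Delta$,

$$\text{none of these numbers lies in }(K,\Delta^3K].\tag{9}$$

Assume (9). Then $\mathcal X$ splits into clusters $X_1,\dots,X_m$, in increasing order of $v$, of diameter at most $K$ and more than $\Delta^3K$ apart. Put $\sigma_j=\min_{X_j}v$.

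Let $U_j$ be the intersection of the members of $\mathcal U_j$ that are within $\Delta^2K$ of $(\sigma_1,\dots,\sigma_j)$. By (9), each of them is within $K$. So $U_j$ is within $CK$, and by (9) again it is within $K$. It follows that the projection of $U_j$ contains $U_{j-1}$. Likewise, the space (8) for the partition into clusters is within $CK$ of $(\sigma_1,\dots,\sigma_m)$, so it contains $U_m$.

We can therefore choose $s_1,s_2,\dots$ successively with $(s_1,\dots,s_j)\in U_j$. At each step $s_j$ is either determined or arbitrary. When it is arbitrary, take the point of the coarse grid nearest to $\sigma_j$. By induction, $|s_j-\sigma_j|\le C\Delta K$. Define $a=s_j/\ell$ on $X_j$. Then $a\in V$, $\min a=0$, and $s_{j+1}-s_j>2\Delta^2K$.

Next choose a basis greedily in increasing order of $a$, breaking ties by a fixed order. Let $b\in V$ agree on this basis with $v-\ell a$ rounded to the fine grid. Normalize $\nu e^{-b}$ on $\{a=0\}$ to obtain $\lambda$. Then

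$$|v-\ell a|\le C\Delta K,\qquad p=\lambda e^{-\ell a}(1+O(e^{-3K})).\tag{10}$$

We call $p$ *regular* for $\omega$ if (9) holds and, in addition:

- each $v(x)$ is more than $2K$ from the rounding boundaries of the coarse grid;
- each $v(x)-\ell a(x)$ is more than $e^{-4K}$ from those of the fine grid.

Every $p$ is regular with probability at least $1-C/\Delta$.

From now on let $\exp(L^{1/3})\le t\le N$ and $t'\in[t,t+1]$. Call $t$ *critical* for $p$ if $tp(x)\in[1/B,2B]$ for some $x$.

*Lemma 2:* There is a procedure, using only $N,\omega,t$ and the sample, with the following property. Suppose that $p$ is regular and that $t$ is critical because of a letter of $X_j$. Put $s=s_j/\ell$ and $\tau=t'e^{-\ell s}$. Under a suitable coupling, the procedure returns $s$ and the observation of Definition 2 at $(s,\tau)$, except with probability $Ce^{-K}+o(1)$.

*Proof:* We have $|\ln t-\sigma_j|\le2K$, and $0<s<1$ for large $N$. Expected counts are at least $e^{9K}$ in earlier clusters, at most $e^{2K}$ in $X_j$, and at most $e^{-9K}$ in later clusters.

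By Chebyshev's and Markov's inequalities, the following holds except with probability $Ce^{-K}$. The letters with count at least $e^{4K}$ are exactly those of the earlier clusters, and their frequencies determine their values of $v$ to within $e^{-4K}$. These estimates identify $X_1,\dots,X_{j-1}$.

Run the construction with these estimates, using $\ln t$ in place of $\sigma_j$. By regularity, $U_1,\dots,U_j$ and all the roundings are unchanged. We recover $s$ and $a\wedge s$. Since the basis is greedy, we also recover $\lambda$ on $\{a<s\}$.

Return these together with the counts of the other letters. Those counts are within $Ce^{4K}/t$, in total variation, of independent Poisson variables with means $tp(x)$. By (10), these means differ from the required ones by at most $Ce^{-K}+o(1)$. Q.E.D.

### D. Upper Bounds

Let $w$ be a finitely supported prior on $S$. Let $\mu_\omega$ be the image, under rounding, of its restriction to the regular sources.

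Run the procedure of Lemma 2. Apply to its output an optimal vertex-valued rule for $G(\mu_\omega;s,\tau)$, obtaining $u^\circ$, and take the target $z=\ell u^\circ$. If some step is undefined or $s\notin(0,1)$, take $z=0$.

In all cases $|z|\le C\ell$. For large $N$, (7) and Hoffman's bound give $u-v\le C(\ell+Z)$. By (2) and (7), the event $Z>\sqrt L$ contributes $o(1)$ to $tED_2$. Outside this event,

$$tD_2\le C\ell\sum_xtp(x)1\{N_x<B\}.\tag{11}$$

At a critical $t$ we need a sharper bound. Call the outcome a *success* if $p$ is regular, the events in the proof of Lemma 2 occur, $Z\le\sqrt L$, and

$$tp(x)\le2(N_x\vee B_0),\qquad N_x\le2(tp(x)\vee B_0)\qquad\text{for all }x.$$

By Lemma 2 and Chernoff's bound, failure has probability at most

$$\gamma=C(1/\Delta+e^{-B_0/4})$$

for large $N$.

On success, $tp(x)\ge h/2$ on $A$ and $tp(x)\le2h/H_0$ off $A$. Hence

$$Hp(A^c)\le p(x)\qquad\text{for every }x\in A.\tag{12}$$

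Also $\{a<s\}\subset A\subset\{a\le s\}$. By (7) and (10), the target violates the constraints of $Q$ by at most

$$\ell\max_{x\in A,\ a(x)=s}(u^\circ(x)-s)+o(\ell),$$

where an empty maximum is zero. Thus $|u-z|$ is at most $H$ times this quantity.

The letters of $X_j\cap A$ do not appear in $D_2$. By (12), their share of the loss of $u^\circ$ pays for moving $z$ to $u$. Therefore, on success,

$$\begin{aligned}tD_2&\le\ell\sum_{a(x)=s}tp(x)(u^\circ(x)-s)+C\ell e^{-K}+o(\ell)\\&\le\ell\,(J(u^\circ)+Ce^{-K}+o(1)).\end{aligned}$$

Use this bound on success, and (11) on failure and at noncritical times. Averaging over $w$, $\omega$ and the sample gives

$$tED_2\le\ell\,E_\omega{\sum_s}'G(\mu_\omega;s,t'e^{-\ell s})+C\ell\,E_w\sum_x\varphi(tp(x))+o(1).\tag{13}$$

The primed sum is over $s\in(0,1)$ with $|\ell s-\ln t|\le\Delta^2K$, and

$$\varphi(y)=\begin{cases}y,&y<1/B,\\B\gamma,&1/B\le y\le2B,\\ye^{-y/8},&y>2B.\end{cases}$$

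Both $\sup\varphi$ and $\sum_t\varphi(tp(x))/t$ are at most $C\epsilon$, where $\epsilon=1/B+\gamma B\ln B$. We can make $\epsilon$ arbitrarily small by choosing first $B_0$ and then $\Delta$ large.

For the risk, take $t=t'=N$. A rounded profile takes at most one of the values $s$ in the primed sum. By (3), that sum is at most $\rho$. By (6), (13) and Lemma 1, the average risk is at most $(\rho+C\epsilon+o(1))L/N$.

For the redundancy, draw $t'$ uniformly from $[t,t+1]$, divide (13) by $t$, and sum. The terms containing $G$ total at most

$$(1+o(1))\,\ell\,E_\omega\sum_{0<s<1}\int_0^\infty G(\mu_\omega;s,\tau)\frac{d\tau}\tau.$$

For regular $p$, (10) bounds the integral in Lemma 1 by $\ell\int_0^1\dim\{a\le s\}\,ds$. Irregular sources add at most $CL/\Delta$ on average. For $t<\exp(L^{1/3})$, use the MDL estimator. By Lemma 4 below, whose proof is independent of this section, these times cost $O(L^{2/3})$. The average redundancy is thus at most $(\kappa+C\epsilon+o(1))L$.

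All these bounds are uniform in $w$. For fixed $N$, the canonical parameters of our estimates lie in a ball independent of $w$. The risk is convex and continuous in them, so averaging them removes the randomization. The minimax theorem [4] now gives estimators that satisfy the same bounds for every $p\in S$. Q.E.D.

*Remark:* Without properness the coefficient is $n/2$. The lower bound is the mutual information bound above with $a=0$. For the upper bound, the normalization of $q^*+1/(Bt)$ has loss at most

$$D_1+\frac k{Bt}+\sum_{x\notin A}p(x)\ln^+(Btp(x)).$$

The expectations of the last term have a uniformly bounded sum over $t$, so Lemma 1 applies.

## V. The Projected Bayes Estimator and the MDL Estimator

Let $w_J(\theta)$ be Jeffreys prior, the square root of the determinant of the Fisher information. We consider two estimators of [19].

- The *projected Bayes estimator* is the member of $S$ whose expectation parameter is the posterior mean of $\eta$ under $w_J$.
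- The *MDL estimator* with respect to $\eta$ is any maximizer of $p(x^N|\theta)w_J(\theta)$. It is also Firth's estimator [5].

*Definition 3:* $S$ is *unambiguous* if, for every $a\in V$ with $\min a=0$, the polyhedron $P(a,1)$ has a pointwise least element.

*Theorem 2:* Both estimators have risk $O((\ln N)/N)$ uniformly over $S$. The following are equivalent:

a) $S$ is unambiguous;

b) both estimators have risk $O(1/N)$ uniformly over $S$;

c) $r_N=O(1/N)$;

d) $\rho=0$.

Under these conditions, $\kappa=n/2$.

The usual two-point bound excludes a minimax risk of order $o(1/N)$. By Theorem 1, both estimators therefore have risk of optimal order in every family.

The first lemma combines the integration by parts of [19] with the pseudocount form of Firth's equations.

*Lemma 3:* Let $q$ be either estimate, and put $N'=N+(n+1)/2$. There is a vector $\alpha$ such that $2\alpha$ is a convex combination of indicators of bases and

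$$\sum_x(N_x+\alpha_x-N'q(x))f(x)=0\qquad\text{for all }f\in V.\tag{14}$$

*Proof:* By the Cauchy–Binet formula, $w_J^2=\sum_{\mathcal B}c_{\mathcal B}\prod_{x\in\mathcal B}p(x|\theta)$, summed over bases, with $c_{\mathcal B}>0$. Hence $w_J$ decays exponentially in $|\theta|$, and

$$\nabla_\theta\ln(p(x^N|\theta)w_J(\theta))=\sum_x(N_x+\alpha_x(\theta))T(x)-N'\eta,$$

with $\alpha(\theta)$ of the stated form. This gradient vanishes at a maximizer. Its posterior mean also vanishes, by integration by parts. This gives (14) for the components of $T$. For constants it follows from the definition of $N'$. Q.E.D.

*Lemma 4:* For $N\ge2$, either estimate satisfies $ND(p\|q)\le CZ\ln N$. If $S$ is unambiguous, then $ND(p\|q)\le CZ^2$.

*Proof:* Let $u$ be the exponent of $q$. Put $\tilde p=Np$, $\tilde q=N'q$ and $f=\ln(\tilde q/\tilde p)\in V$. Write $f=\sum f_i$ with sign-consistent elementary vectors, and let

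$$f'=\sum_i\frac{f_i}{1\vee|f_i|}\in V.$$

At each letter, $f'(x)$ has the sign of $f(x)$, and

$$(|f(x)|\wedge1)/\Lambda\le|f'(x)|\le|f(x)|\wedge k.$$

So $W=\sum(\tilde q-\tilde p)f'$ is a sum of nonnegative terms, and termwise comparison gives

$$\sum(\sqrt{\tilde q}-\sqrt{\tilde p})^2\le CW,\qquad\sum\tilde pf'^2\le CW.$$

By (14), $W=\sum(N_x-\tilde p+\alpha)f'$. Since $\sum(\sqrt{N_x}-\sqrt{\tilde p})^2\le Z$, the Cauchy–Schwarz inequality gives $W\le CZ+C\sqrt{ZW}$. Thus $W\le CZ$, and (1) yields

$$\sum(\sqrt{\tilde q}-\sqrt{\tilde p})^2\le CZ,\qquad ND(p\|q)\le CZ(1+\max(u-v)^+).\tag{15}$$

Next let $g\ge0$ be elementary. Every basis meets its support, so (14) gives

$$\sum\tilde qg\ge\sum\alpha g\ge|g|/(2\Lambda).$$

Therefore the set $A_0=\{\tilde q\ge1/(2k\Lambda)\}$ meets the support of every nonzero nonnegative member of $V$. On $A_0$ we have $u\le\ln N+C$.

Decompose $u-\min u$ into nonnegative elementary vectors. Each has a positive entry in $A_0$, so each has norm at most $\Lambda(\ln N+C)$. Thus $u\le C\ln N$, and the first assertion follows from (15).

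Now let $S$ be unambiguous. Keep $A_0$ fixed, and for arbitrary $u,v\in V$ and $\sigma\ge0$ define

$$\Psi(u,v,\sigma)=|\min v|+|u\wedge\sigma-v\wedge\sigma|+\max_{x\in A_0}(u(x)-\sigma)^+.$$

If $\Psi=0$, then $u\le v$. To see this, let $u_0$ be the least element of $P(v,\sigma)$, or $u_0=0$ if $\sigma=0$. The function $u-u_0$ is nonnegative and vanishes on $A_0$. Hence $u=u_0\le v$.

Divide the domain of $\Psi$ into finitely many pointed polyhedral cones on which both $\Psi$ and $\max(u-v)^+$ are linear. Comparing the two on extreme rays gives $\max(u-v)^+\le C\Psi$. One constant serves for all of the finitely many possible sets $A_0$.

For the actual exponents and $\sigma=\ln N$, (15) gives

$$|u\wedge\sigma-v\wedge\sigma|\le C+|\ln(\tilde q\vee1)-\ln(\tilde p\vee1)|\le CZ.$$

Thus $\Psi\le CZ$, and (15) proves the second assertion. Q.E.D.

*Proof of Theorem 2:* Lemma 4 and (2) give the first statement and a) $\Rightarrow$ b). Clearly b) $\Rightarrow$ c), and Theorem 1 gives c) $\Rightarrow$ d).

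If a) fails, some $P(a,1)$ has distinct vertices $a_1,a_2$. Give them the same $\lambda$ and equal prior weights. Under either profile, all Poisson counts vanish with positive probability, and the observations then coincide. An action with zero loss under $a_i$ agrees with $a_i$ on $\{a_i\le1\}$. This set contains a basis, so the action equals $a_i$. No action has zero loss under both profiles, and hence $\rho>0$.

Finally, under a), the least element of $P(a,s)$ always has zero loss. So $G=0$ and $\kappa=n/2$. Q.E.D.

## VI. Log-Linear Models

Let $\mathcal X$ be the set of joint values of finitely many variables, each with at least two levels, and let $\nu$ be uniform. A *hierarchical model* is given by sets of variables, called generators, which cover all the variables. Its space $V$ is spanned by the functions that depend on a single generator.

The model is *decomposable* if the generators can be ordered so that each meets the union of its predecessors within one of them. Equivalently [13], the graph joining variables that share a generator is chordal, and each of its cliques lies in a generator.

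*Theorem 3:* For a hierarchical model, $r_N$ is of exact order $1/N$ if the model is decomposable, and of exact order $(\ln N)/N$ otherwise.

*Proof:* In a decomposable model, $p$ is a product of conditional distributions, one for each generator. Estimate each by the add-one rule. The product of the estimates lies in $S$. A conditioning event of probability $\pi$, observed $N_0$ times, contributes at most $k\pi E[1/(N_0+1)]\le k/(N+1)$ to the risk.

Otherwise, there is a minimal clique of $j\ge3$ variables that lies in no generator, or a chordless cycle of length at least four. Pass to a face by fixing all other variables and restricting these to two levels. For a cycle, also force adjacent variables to be equal until a triangle remains, and put $j=3$.

In both cases we reach the family on $\{0,1\}^j$ defined by the single relation

$$\sum_{x\text{ even}}u(x)=\sum_{x\text{ odd}}u(x).$$

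Let $a$ equal $0$ at one even point, $2$ at a second even point, and $1$ elsewhere. Moving the value $2$ to a third even point gives another member $a'$ of $P(a,1)$. A least element would have to equal $a\wedge a'=a\wedge1$, which violates the relation. Theorems 1 and 2 and Proposition 1 finish the proof. Q.E.D.

We next show how large the constants can be.

*Lemma 5:* Let $\nu$ be uniform and $V=\{u\mid\sum_xc(x)u(x)=0\}$, where $c$ has no zero entry, its positive entries sum to $1$, and its negative entries sum to $-1$. Suppose that $c(x_1)=c(x_2)=-1/M$ for two letters, with $M>2$. Then

$$\kappa\ge M/2-1,\qquad\rho\ge(M/2-1)/e.$$

*Proof:* Let $a_1$ equal $s$ on $\{c>0\}\cup\{x_1\}$, equal $(M-1)s$ at $x_2$, and vanish elsewhere. Define $a_2$ by exchanging $x_1$ and $x_2$. Give both the same constant $\lambda$ and prior weight $1/2$.

They have the same polyhedron, on which $u(x_1)+u(x_2)\ge Ms$. Under either profile, neither letter occurs with probability $e^{-\tau\lambda}$, and the observations then have the same law. Hence

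$$G(\mu;s,\tau)\ge s(M/2-1)\,\tau\lambda e^{-\tau\lambda}.$$

For $\rho$, take $s=1$ and $\tau\lambda=1$. For $\kappa$, integrate and let $s\uparrow1$. Q.E.D.

Let $S_m$ be the model for $m\times m\times m$ tables whose generators are the three pairs of variables. Its dimension is $n=3m^2-3m$.

*Proposition 2:* If $h=\lfloor m/160\rfloor\ge2$, then $S_m$ has a face satisfying the hypothesis of Lemma 5 with $M\ge2^{1+h^2/2}$.

The proof is in the Appendix.

*Theorem 4:* For $S_m$, both $\kappa$ and $\rho$ are $\exp(\Theta(m^2))$ as $m\to\infty$.

*Proof:* The lower bounds follow from Propositions 1 and 2, Lemma 5 and Theorem 1.

For the upper bounds, $V$ is the column space of a zero-one matrix with $n+1$ columns and at most three ones per row. By Cramer's rule, each elementary vector is proportional to a vector of signed minors of this matrix. Hadamard's inequality gives $\Lambda\le3^{(n+1)/2}$, and (4) applies. Q.E.D.

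## VII. Discussion

Table I summarizes the results.

TABLE I
Minimax Values Over the Whole Family

| Estimators | Risk | Redundancy |
|---|---|---|
| Unrestricted | $\Theta(1/N)$ | $\sim(n/2)\ln N$ |
| Proper, $S$ unambiguous | $\Theta(1/N)$ | $\sim(n/2)\ln N$ |
| Proper, all other $S$ | $\sim\rho(\ln N)/N$, $\rho>0$ | $\sim\kappa\ln N$ |

For large $m$, Theorem 4 shows that the best plug-in code for $S_m$ is far worse than the code that ignores the model, whose coefficient is $(m^3-1)/2$. The phenomenon also appears in very small families, where the constants can be computed exactly.

*Example (Four Letters):* Let $\nu$ be uniform, and let $T$ take the three outer values $(0,0),(M,0),(0,M)$ and the inner value $(1,1)$, with $M\ge3$. Here $n/2=1$, whereas

$$\kappa=\max\{1,\ M/2-1\},\qquad\rho=\frac{M-2}{2e}.$$

Indeed, the value of $u\in V$ at the inner letter $y$ is the average of its outer values with weights $M-2,1,1$. So Lemma 5 and (4) give the lower bounds.

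For the upper bounds, name the outer letters so that $0=a(z_0)\le a(z_1)\le a(z_2)$, and let $w_0$ be the weight of $z_0$. If $s>a(z_1)$, then $P(a,s)$ is a point or a ray, and its least element has no loss.

If $s\le a(z_1)$, choose $u(y)=c$, where $c=a(y)\wedge s$. If one of $z_1,z_2$ has occurred, give it the value $s$. Otherwise give both the value $Mc/(M-w_0)$. A loss arises only when $s=a(z_1)<a(z_2)$ and $z_1$ has not occurred. Its expectation is at most

$$c(M/2-1)\,\tau\lambda(z_1)e^{-\tau\lambda(z_1)}.$$

This gives the value of $\rho$. When this loss contributes to $\kappa$, the number $c<1$ is the second smallest entry of $a$, so the dimension term is at most $1-c$. The total is at most $1-c+c(M/2-1)$, which gives the value of $\kappa$.

The cases $M=3,4$ show that $\kappa=n/2$ does not imply $\rho=0$.

For a general family our formulas for $\kappa$ and $\rho$ are variational, and we do not have a closed form. The estimators that attain them depend on the horizon $N$. Theorem 2 shows that the two estimators of [19] attain the optimal order of the risk. It remains open for which families they also attain the optimal constants.

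## Appendix
## Proof of Proposition 2

We build a chain of triangles along which a linear relation is repeatedly halved, and then fold it into a small table. Repeated doubling followed by identification of vertices was used by Newman [15] to construct small complexes with large torsion. Here we must also ensure that the image is a face.

*Pieces.* Vertices have three colors, and each triangle has one vertex of each color. A *port* is a four-cycle $a_1b_1a_2b_2$ in two alternating colors. We use three kinds of pieces.

- A *cap* is the cone over a port, with an apex of the third color.
- A *turn* adds to a port two vertices $c_1,c_2$ of the third color and the four triangles $a_ic_ib_j$. Its exit port is $c_1b_1c_2b_2$.
- A *band* adds to a port an exit port $a_1'b_1'a_2'b_2'$ in the same colors, vertices $e_1,\dots,e_4$ of the color of the $b_j$, and a cone with a new apex over each of the cycles

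$$a_1b_1a_2e_2a_1'e_1,\qquad a_2b_2a_1e_3a_2'b_1'a_1'e_2,$$

$$a_1b_1a_2e_4a_2'e_3,\qquad a_2b_2a_1e_1a_1'b_2'a_2'e_4.$$

These four cycles have no chords. Oriented as written, they sum to twice the entrance port plus the exit port with one of its orientations.

A *stage* is a band followed by a turn. It can change the pair of port colors to either of the other two pairs. Let $\mathcal K$ consist of $g$ stages in succession, with a cap added to the first and to the last. Every triangle in the graph of $\mathcal K$ is one of the listed triangles, because no piece adds an edge between old vertices.

Consider functions $c$ on the triangles whose sum around every edge is zero. On a cone, $c$ alternates in sign with constant magnitude. In a band, the edges at the $e_i$ force the four oriented cycles to have equal coefficients, so the magnitude is half that of the preceding piece. A turn preserves the magnitude.

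Thus these functions form a one-dimensional space. It is spanned by a function with no zero entry, with magnitude $1$ on the first cap and $2^{-g}$ on the last. Each cap has two entries of each sign. After normalization, $c$ satisfies the hypothesis of Lemma 5 with $M\ge2^{g+1}$.

*A path of blocks.* Choose an induced path $\Gamma$ with at least $h^2/2$ points in the square grid $\{0,\dots,h-1\}^2$, by joining every second row at alternate ends. A *block* is a triple $(i,j,l)$ with $(i,j)\in\Gamma$ and $l-i-j\in\{0,1\}$. Its *sides* are its three pairs of coordinates. Two blocks are adjacent if they share a side.

A side belongs to at most two blocks. The two blocks over a point of $\Gamma$ are adjacent, and each edge of $\Gamma$ gives exactly one further adjacency. So the blocks form a tree.

Let $\beta_1,\dots,\beta_g$ be a path in this tree from a block over one end of $\Gamma$ to a block over the other. Then $g\ge h^2/2$. A block off this path is adjacent only to the other block over the same point, so it has a side belonging to no other block.

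Identify the three colors with the three coordinates. Build $\mathcal K$ so that the port between stages $r$ and $r+1$ has the colors in which $\beta_r$ and $\beta_{r+1}$ agree.

*The embedding.* A stage introduces at most 20 vertices, and a vertex lies in at most two stages, which are consecutive. Label each vertex by its serial number in the stage that introduces it, together with the index of that stage modulo 4. There are 80 labels, and they are distinct on any three consecutive stages.

By passing to a face, we may assume that $m=160h$. Identify the levels of each variable with the pairs consisting of a coordinate in $\{0,\dots,2h-1\}$ and a label. Send a vertex of stage $r$ to the level, of the variable of its color, given by the corresponding coordinate of $\beta_r$ and by its label. This is consistent on ports.

Two edges with the same image lie in the same stage or in consecutive stages, and their labels then show that they are equal. So the map is injective on edges, and hence on triangles.

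For a cell of the table with coordinates $(i,j,l)$, put

$$f=(l-i-j)(l-i-j-1)+\#\{\text{pairs of its levels that are not images of edges}\}.$$

This is a nonnegative sum of functions of two variables, so its zero set $F$ is a face. It contains the images of all triangles of $\mathcal K$.

Conversely, take a cell of $F$. Its coordinates form a block, each side of which is a side of some block of the path. This block is therefore on the path, say $\beta_r$. The three pairs of levels come from edges in stages $r-1,r,r+1$. Since labels are distinct on these stages, the edges form a triangle of $\mathcal K$.

Hence $F$ is the set of triangles of $\mathcal K$, and $V|_F$ is spanned by the indicators of containing a given edge. Its orthogonal complement is spanned by $c$. Q.E.D.
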